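# Online Stochastic Bin Packing under Unknown Slowdowns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual Machines that share a server slow each other down, by amounts the scheduler rarely knows. We study online stochastic bin packing with departures in the model of Gupta and Radovanovic, where the speed of an item depends on the configuration of its bin. They proposed a heuristic for known slowdowns, without a performance guarantee.

For finitely many item types, Poisson arrivals of total rate $\lambda$, phase-type work and arbitrary positive speeds, we present an algorithm that never moves an item and whose long-run average number of bins is within $O(\sqrt\lambda)$ of OPT. This holds even if OPT can migrate items and see the future. The algorithm is given only the feasible configurations, the value of $\lambda$ up to a constant factor, and an upper bound on the mean processing times of items packed alone. It estimates no slowdown and solves no Linear Program: bins reproduce when they finish items, and retire when slots go unfilled.

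We also prove a finite-horizon guarantee against an adversary who changes the arrival rates and speeds within fixed bounds. Finally, for a class of instances with exponential work, we show that no online algorithm without migration can improve on the order $\sqrt\lambda$, even if it knows every parameter.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Sequencing and Scheduling; G.3 [Probability and Statistics]: Queueing Theory

**Keywords:** Stochastic bin packing; Interference; Oblivious algorithms; Duality

## 1. MODEL NOTATION AND DEFINITIONS

Items have types $j\in[J]$. A configuration is a vector $c\in\mathbb Z_+^J$, where $c_j$ counts the type $j$ items in a bin. The set of feasible configurations is finite, closed under removing items, and contains every singleton $e_j$. We write $\mathcal C$ for the set of nonempty feasible configurations and $m$ for the largest number of items in one of them. The supply of bins is unlimited.

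Type $j$ items arrive as independent Poisson processes of rates $\lambda_j=\lambda p_j$, where $p_j>0$ and $\sum_jp_j=1$. Each brings an independent amount of work, drawn from a phase-type distribution on $(0,\infty)$ that depends on $j$ and has mean $1/\mu_j$. The time unit is chosen so that $1/\mu_j\le1$ for all $j$. This choice is where an upper bound on the means is needed.

**Slowdown Model:** A type $j$ item whose bin is currently in configuration $c$ is processed at speed $s_{cj}>0$, with $s_{e_j,j}=1$. It departs when its work is done. No monotonicity is assumed, so a neighbor may hurt or help. The type $j$ throughput of a bin held in configuration $c$ is
$$a_{cj}\doteq c_js_{cj}\mu_j .$$
With exponential work, each item departs at rate $\mu_js_{cj}$, as in [4].

An *online* algorithm places each item on arrival, sees only past arrivals and departures, and never migrates items. The system starts empty. Let $N_c(t)$ be the number of bins in configuration $c$, and let $N(t)=\sum_{c\in\mathcal C}N_c(t)$. For a process $X$ and a horizon $T$, write
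$$\langle X\rangle_T\doteq\frac1T\int_0^T\mathbf E[X(t)]\,dt .$$
The goal is to minimize $\langle N\rangle_T$, both for finite $T$ and as $T\to\infty$.

### 1.1 Review of Bin Packing Literature

**Departures without slowdowns:** Stolyar [8] and Ghaderi et al. [3] give rules within a factor $1+\epsilon$ of OPT for large $\lambda$. Stolyar and Zhong [9, 10] obtain an additive gap of $o(\lambda)$ without knowledge of the rates. Hong et al. [5] obtain $O(\sqrt\lambda)$, also for items that change phase, by solving an LP with known rates and letting bins request items. In all of these models, the processing time of an item does not depend on its neighbors. The number of items present is then unaffected by the algorithm.

**Departures with slowdowns:** Gupta and Radovanovic [4] introduce our model and propose the Proxy Dual method, which takes the $s_{cj}$ as input. They state no theorem for it. We know of no earlier proof of an $o(\lambda)$ gap for general slowdowns, even with all parameters known. The difficulty is that the packing now determines the population being packed, and every unfilled slot changes the speeds of the items beside it.

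**Ideas used here:** Templates that are created and destroyed at random appear in Ghaderi et al. [2], and our slots resemble the requests of [5]. Logarithmic Lyapunov functions for species competing over resources go back at least to Hsu [6]. Average growth rates in a fluctuating environment are a standard tool in ecology [7], and multiplicative dynamics that solve an LP with known coefficients are studied in [11]. Lemma 3 is a regularized form of the inequality behind the Donsker–Varadhan formula [1].

## 2. ALGORITHMS

### 2.1 Bin Packing with Unknown Slowdowns

The benchmark is the configuration LP, with throughputs in place of item counts:
$$b=\min\Big\{\sum_{c\in\mathcal C}n_c\;:\;n\ge0,\quad \sum_{c}n_ca_{cj}=p_j\ \ \forall j\in[J]\Big\}.\qquad(\mathbf{P_{slow}})$$
Using singletons alone shows that $b\le1$.

**Proposition 1.** *There is a constant $K$, independent of $\lambda$ and $T$, such that every algorithm satisfies $\langle N\rangle_T\ge\lambda b-K\lambda/T$. This includes algorithms that migrate items and know the entire input.*

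Our algorithm maintains a pool of *live* bins. A live bin has a fixed *label* $c\in\mathcal C$, which gives it $c_j$ slots for type $j$ items. Live bins are created empty. A *retired* bin leaves the pool, accepts nothing further, and finishes the items it holds.

Let $V_j$ be the number of vacant type $j$ slots in live bins. For a parameter $\epsilon\in(0,1/4]$, define
$$g_j\doteq\epsilon^3V_j^2,\qquad f_j\doteq\frac{g_j}{1+g_j}.$$
These are evaluated just before each event. All coin flips are independent.

> **Algorithm Clone($\epsilon$)**
>
> - When a type $j$ item arrives:
>   - *Place* it in a uniformly random vacant type $j$ slot. If $V_j=0$, put it alone in an overflow bin that accepts nothing else.
>   - *Mutate:* with probability $\epsilon(\epsilon+f_j)$, create a live bin with a uniformly random label.
> - When a type $j$ item departs from a live bin with label $c$:
>   - *Retire* that bin with probability $f_j$.
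>   - *Clone:* with probability $\epsilon$, create a live bin with label $c$.
> - Each live bin also retires when its own exponential clock of rate $\epsilon$ rings.

The algorithm stores nothing except the labeled packing. It never uses the type probabilities, the work distributions or the speeds.

**Theorem 1.** *There is a constant $K$, depending only on $\mathcal C$, $p$, the speeds and the work distributions, such that for all $T>0$ and $\lambda^{-1/2}\le\epsilon\le1/K$, Clone($\epsilon$) satisfies*
$$\langle N\rangle_T\le\lambda b+K\epsilon\lambda+\frac{K\lambda\log(2+T)}{\epsilon T}.$$

**Corollary 1.** *If $\lambda^{-1/2}\le\epsilon=O(\lambda^{-1/2})$, then as $\lambda\to\infty$,*
$$\limsup_{T\to\infty}\,\langle N\rangle_T\le\lambda b+O(\sqrt\lambda).$$

A fixed small $\epsilon$ gives a factor $1+O(\epsilon)$ for all $\lambda\ge\epsilon^{-2}$, once $T\ge\epsilon^{-2}\log(1/\epsilon)$. We have not optimized $K$, and we do not claim that the transient term is the best possible.

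The intuition is Lagrangian. Regard $1-f_j/\epsilon$ as the price of type $j$. The population with label $c$ grows at a relative rate of about $\epsilon\big(\sum_ja_{cj}\cdot\text{price}_j-1\big)$. No population can grow exponentially forever, so the average prices are nearly feasible for the dual of $\mathbf{P_{slow}}$. Creations must also balance retirements, so the pool has about $\sum_j\lambda_j\cdot\text{price}_j$ bins. Weak duality bounds this by about $\lambda b$.

#### 2.1.1 Guarantees against non-stationary input

**Adversarial Model:** An adversary who sees past arrivals, departures and decisions chooses $p(t)$ and $s(t)$, changing them finitely many times in $[0,T]$. The work distributions stay fixed. For fixed positive bounds, we require
$$p_j(t)\ge p_{\min},\qquad\sum_jp_j(t)\le1,\qquad s_{\min}\le s_{cj}(t)\le s_{\max},\qquad s_{e_j,j}(t)=1 .$$
Let $b(t)$ be the value of $\mathbf{P_{slow}}$ for the current parameters. Let $n^*(t)$ be an optimal solution, selected whenever the parameters are chosen.

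**Theorem 2.** *Suppose the total $\ell_1$ variation of $n^*(\cdot)$ on $[0,T]$ is always at most $P$. There is a constant $K$, depending only on $\mathcal C$, $p_{\min}$, $s_{\min}$, $s_{\max}$ and the work distributions, such that for $\lambda^{-1/2}\le\epsilon\le1/K$, Clone($\epsilon$) satisfies*
$$\langle N\rangle_T\le\lambda\langle b\rangle_T+K\epsilon\lambda+\frac{K\lambda(1+P)\log(2+T)}{\epsilon T}.$$

An adversary limited to $k$ changes has $P\le2k$. The algorithm is told neither $P$ nor the times of the changes.

### 2.2 A Matching Lower Bound

Return to fixed parameters, and let $\eta$ be an optimal dual solution of $\mathbf{P_{slow}}$. Thus $\sum_j\eta_jp_j=b$, and $\sum_ja_{cj}\eta_j\le1$ for every $c$. Call $c$ *tight* if equality holds.

**Theorem 3.** *Suppose that work is exponential, the tight configurations are linearly independent vectors, and none of them is a singleton. There is a constant $K$ such that, for all $\lambda\ge1$, every online algorithm satisfies*
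$$\liminf_{T\to\infty}\,\langle N\rangle_T\ge\lambda b+\sqrt\lambda/K,$$
*even if it knows all the parameters.*

The hypotheses hold, for example, with one item type, two items per bin, and any speed above $1/2$ for paired items.

## 3. PROOFS

Theorem 1 is the case $P=0$ of Theorem 2, which we prove in Sections 3.1–3.4. There we assume that $\lambda\epsilon^2\ge1$ and that $\epsilon$ is small enough.

The letter $C$ denotes positive constants that may change from line to line. They depend only on the data allowed for $K$. The notation $O(X)$ means a quantity of absolute value at most $CX$. We drop the subscript from $\langle\cdot\rangle_T$.

The drift $\mathcal AX$ is the sum, over possible events, of the current rate times the change in $X$. For fixed $\epsilon$ and $\lambda$, all rates and test functions below are polynomially bounded in the number of arrivals so far. Hence $X(t)-\int_0^t\mathcal AX$ is a martingale.

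Let $L$ be the number of live bins, and put
$$G=\sum_jg_j,\qquad\Delta=\sum_j\big(g_j-\log(1+g_j)\big),\qquad\phi=\epsilon+\max_jf_j .$$
We use the elementary inequalities
$$f_j\le\log(1+g_j),\qquad g_j-\log(1+g_j)\ge\frac{g_j^2}{2(1+g_j)},\qquad\phi^2\le2\epsilon^2+4\Delta.\tag{1}$$

### 3.1 The primal inequality

Let $Z=\sum_j\lambda_j\mathbf 1\{V_j=0\}$ be the rate at which overflow bins are opened.

**Lemma 1.** $\ \epsilon\langle L+Z\rangle\le\big\langle\sum_j\lambda_j(\epsilon-g_j)\big\rangle+C\lambda\big(\epsilon^2+\epsilon\langle G\rangle\big)$.

*Proof.* We first bound the tail of $L(t)$. Generate the arrivals of each type by thinning a Poisson process of rate $\lambda$. Give each point in advance its work, two uniform variables for its mutation and cloning decisions, and the clocks of the two bins it might create.

Such a bin can be live at time $t$ only if its uniform variable is at most $2\epsilon$ and the point arrived within the preceding $(\text{work})/s_{\min}+(\text{clock})$ time units. So $L(t)$ is at most a sum of two Poisson variables, each of mean at most $2\epsilon J\lambda(1/s_{\min}+1/\epsilon)\le C\lambda$. For a suitable constant $C_1$, it follows that
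$$\mathbf E\big[L(t)^3\,\mathbf 1\{L(t)>C_1\lambda\}\big]\le C.\tag{2}$$

Consider the potential
$$\Phi=L+\sum_j\sum_{v=0}^{V_j-1}\epsilon^3v^2 .$$
We account for creations separately from the events that trigger them.

- Placing a type $j$ item changes $\Phi$ by at most $-g_j+2\epsilon^3V_j\le-g_j+\epsilon^2+\epsilon g_j$. This includes the case $V_j=0$.
- A type $j$ departure from a live bin adds $g_j$ if the bin survives, and subtracts at least $1$ if it retires. The expected change is at most $(1-f_j)g_j-f_j=0$.
- The clocks contribute at most $-\epsilon L$ to the drift.
- A creation adds at most $1+C(\epsilon^3+G)$.

Let $D\le CL$ be the total departure rate from live bins. Clones appear at rate $\epsilon D$, and mutants at rate at most $\epsilon\lambda\min\{2,\epsilon+G\}$. Using $V_j\le mL$ on the event $L>C_1\lambda$, we obtain
$$\mathcal A\Phi\le-\epsilon L+\epsilon D-\sum_j\lambda_jg_j+C\lambda(\epsilon^2+\epsilon G)+C\epsilon^4L^3\mathbf 1\{L>C_1\lambda\}.$$
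Since $\Phi(0)=0$ and $\Phi\ge0$, we have $\langle\mathcal A\Phi\rangle\ge0$. An item departing from a live bin was first placed in one, so $\langle D\rangle\le\langle\sum_j\lambda_j-Z\rangle$. Averaging and applying (2) proves the lemma. ∎

### 3.2 Vacancies are rare under every label

Fix a label $c$, and let $L_c$ count the live bins with this label. Mutants with label $c$ appear at rate
$$\nu=\frac{\epsilon}{|\mathcal C|}\sum_j\lambda_j(\epsilon+f_j),\qquad\text{so}\qquad\epsilon\lambda\phi/C\le\nu\le\epsilon\lambda\phi .$$
Set $h=\kappa_0\epsilon\lambda$ and $M=L_c+h$. We choose the constant $\kappa_0>0$ small enough that, in every state,
$$\epsilon h\sum_ja_{cj}\le\nu/2.\tag{3}$$
Because $\lambda\epsilon^2\ge1$, we also have
$$1/M\le C\epsilon,\qquad1/C\le\nu\le C\phi M,\qquad\phi^2/\nu\le C\epsilon\phi.\tag{4}$$
In particular, $M\ge2$ for small $\epsilon$. Let $V_{cj}$ count the vacant type $j$ slots under label $c$, and put $u_c=\sum_jV_{cj}/M$.

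**Lemma 2.** $\ \langle u_c^2\rangle\le C\big(\epsilon^2+\epsilon\langle G\rangle\big)$.

*Proof.* Fix $j$ and let $v=V_{cj}/M\le m$. Only departures, retirements and creations under label $c$ can increase $v$. Their total rate is at most $CM$, and each increases $v$ by at most $C/M$.

A vacant type $j$ slot under label $c$ is filled, with no accompanying mutation, at rate at least $\lambda_jV_{cj}/(2V_j)$. This lowers $v$ by $1/M$, and so lowers $v^3$ by at least $v^2/M$. Therefore, for a constant $C_2$,
$$\mathcal A(v^3)\le C_2(v^2+\epsilon^2)-\frac{\lambda_jv^3}{2V_j},$$
where the last term is zero if $V_j=0$. Treating separately the cases in which $v$ is above and below $2(C_2+1)V_j/\lambda_j$ gives
$$\mathcal A(v^3)\le-v^2+C\epsilon^2+CV_j^2/\lambda^2 .$$
Now $V_j^2/\lambda^2\le\epsilon^4V_j^2=\epsilon g_j$, and $\langle\mathcal A(v^3)\rangle\ge0$ because $v(0)=0$. Average, and sum over $j$. ∎

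### 3.3 The dual inequality

Keep the label $c$ fixed. We compare the growth of $\log M$ with the nominal growth rate
$$\gamma_c\doteq\sum_ja_{cj}\big(\epsilon-\log(1+g_j)\big)-\epsilon .$$
Retirements occur at departures, so they distort the distribution of phases within the population. We must account for this distortion.

**Phases.** Represent each work distribution by an absorbing Markov chain with no unreachable phases. Restarting the chain on absorption gives an irreducible chain. In equilibrium and at unit speed, it completes items at rate $\mu_j$.

Whenever a slot is created or vacated, draw the initial phase of its next item, and freeze this phase until the slot is filled. Neither the algorithm nor the adversary sees phases, so the law of the packing is unchanged. Every live bin with label $c$ now has a state $\sigma$, the vector of phases of its slots. Filling a slot does not change $\sigma$. Let $L_\sigma$ count these bins in state $\sigma$.

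If a bin were refilled instantly, its slots would evolve independently at the speeds $s_{cj}$. Its state would be an irreducible chain whose stationary law $\pi$ is a product and does not depend on the speeds.

Index the transitions of this chain by edges $e=(\sigma\to\sigma')$, allowing loops and parallel edges. Each edge is either an internal phase change or a completion of some type $j$. Let $w_e$ be $\pi_\sigma$ times the rate of $e$. Then $1/C\le w_e\le C$, and for every function $F$ of the state,
$$\sum_ew_e(F_{\sigma'}-F_\sigma)=0,\qquad\sum_{e\text{ completes type }j}w_e=a_{cj}.\tag{5}$$
Put $f_e=f_j$ if $e$ completes type $j$, and $f_e=0$ if $e$ is internal.

For a constant $\theta\in(0,1/2)$ to be chosen, define
$$y_\sigma=\frac{L_\sigma/\pi_\sigma+h}{M},\qquad x_\sigma=\theta+(1-\theta)y_\sigma,\qquad\xi=\max_\sigma|x_\sigma-1|,$$
$$H=\sum_\sigma\frac{\pi_\sigma}{x_\sigma},\qquad z_\sigma=\frac{1-\theta}{x_\sigma}+\theta H .$$
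Then $\sum_\sigma\pi_\sigma x_\sigma=1$, $\ \theta\le x_\sigma\le1/\pi_{\min}$, and $|y_\sigma-1|\le2\xi$.

**Lemma 3.** *For every $\delta>0$ there are constants $\theta\in(0,1/2)$ and $\kappa>0$ such that, in every state,*
$$S\doteq\sum_ew_ey_\sigma\big[(1-f_e)z_{\sigma'}-z_\sigma\big]\ \ge\ -\sum_ja_{cj}\log(1+g_j)-\delta\Delta+\kappa\xi^2 .$$

*Proof.* In this proof, $C$ may depend on $\delta$ but not on $\theta$. Let $\rho_e=(1-f_e)x_\sigma/x_{\sigma'}$. Substituting $(1-\theta)y_\sigma=x_\sigma-\theta$ and applying (5) to $F=1/x$ gives
$$S=\sum_ew_e(\rho_e-1)+E,\qquad E=\theta\sum_ew_ef_e\Big(\frac1{x_{\sigma'}}-Hy_\sigma\Big).$$
Applying (5) to $F=\log x$ gives $\sum_ew_e\log\rho_e=-\sum_ja_{cj}\log(1+g_j)$.

Write $\psi(\rho)=\rho-1-\log\rho\ge0$, so that $\Delta=\sum_j\psi(1+g_j)$. With $Q=\sum_ew_e\psi(\rho_e)+\delta\Delta$, we have
$$S=-\sum_ja_{cj}\log(1+g_j)-\delta\Delta+Q+E.\tag{6}$$

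Let $r$ be the largest of the numbers $|\log\rho_e|$ and $\log(1+g_j)$. Since $\psi(e^t)\ge\min(|t|,t^2)/3$, we have $Q\ge\min(r,r^2)/C$.

Along every edge, $\log x$ changes by at most $2r$. The chain is irreducible and $\min x\le1\le\max x$, so $|\log x_\sigma|\le Cr$ for all $\sigma$. Since $x\le1/\pi_{\min}$, both $\xi$ and $\bar f=\max_jf_j$ are at most $C\min(r,1)$. Hence
$$\xi^2+\bar f^{\,2}\le CQ.\tag{7}$$

Next,
$$\Big|\frac1{x_{\sigma'}}-Hy_\sigma\Big|\le\Big|\frac1{x_{\sigma'}}-1\Big|+|H-1|+H|y_\sigma-1|\le\frac{4\xi}{\min x},$$
so $|E|\le C\theta\bar f\xi/\min x$. There are two cases.

- If $\min x\ge\sqrt\theta$, then (7) gives $|E|\le C\sqrt\theta\,Q$.
- If $\min x<\sqrt\theta$, then $r\ge\log(1/\theta)/C$. For small $\theta$, this gives $Q\ge\log(1/\theta)/C$. Meanwhile $|E|\le C$, because $\min x\ge\theta$.

For $\theta$ small enough, $|E|\le Q/2$ in both cases. The lemma follows from (6) and (7). ∎

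From now on, fix $\delta=p_{\min}/4$ and the corresponding $\theta$ and $\kappa$.

**Lemma 4.** *There is a function $\Theta_c$ of the vector $(L_\sigma)$, not depending on the current $p$ or $s$, such that $\log M-C\le\Theta_c\le\log M$ and*
$$\mathcal A\Theta_c\ge\gamma_c-2\delta\Delta-C(\epsilon^2+u_c^2).$$

*Proof.* Write $u=u_c$. At most $uM$ live bins with label $c$ have a vacancy, and all the others run at the speeds $s_{cj}$. So the total rate $q_e$ at which these bins traverse edge $e$ satisfies
$$q_e/M=w_e(y_\sigma-h/M)+O(u).\tag{8}$$
Summing over completions, the type $j$ departure rate $D_{cj}$ from these bins satisfies
$$D_{cj}/M=a_{cj}(1-h/M)+O(\xi+u).\tag{9}$$
Each event changes $(L_\sigma)$ by $O(1)$ and $M$ by at most $1$. By (4), events that change $(L_\sigma)$ have total rate at most $CM$. Those that change $M$ have total rate at most $C\phi M$.

*Step 1: a potential that corrects for phases.* Let
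$$\Lambda=\sum_\sigma\pi_\sigma\log(Mx_\sigma)=\sum_\sigma\pi_\sigma\log\Big(\frac{(1-\theta)L_\sigma}{\pi_\sigma}+\theta L_c+h\Big).$$
Then $\partial\Lambda/\partial L_\sigma=z_\sigma/M$, where $z_\sigma=1+O(\xi)$ and $\pi_{\min}\le z_\sigma\le C$. The second derivatives are $O(M^{-2})$, so Taylor remainders contribute at least $-C/M$ to $\mathcal A\Lambda$. The first-order terms are as follows.

- Phase changes and departures, including the retirements they cause, contribute $\sum_e(q_e/M)[(1-f_e)z_{\sigma'}-z_\sigma]$. Each bracket is $O(\xi+\phi)$. By (5), the $w_e$-weighted sum of the brackets is nonpositive. So (8) bounds the contribution below by $S-Cu(\xi+\phi)$.
- Creations contribute $\bar z\,(\epsilon\sum_jD_{cj}+\nu)/M$, where $\bar z$ is the mean of $z_\sigma$ over the initial state of a new bin. Put $\beta=\pi_{\min}/2$. By (9) and (3), the contribution is at least $\epsilon\sum_ja_{cj}+\beta\nu/M-C\epsilon(\xi+u)$.
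- Clocks contribute $-\epsilon\sum_\sigma L_\sigma z_\sigma/M=-\epsilon\sum_\sigma\pi_\sigma\big(1-h/(Mx_\sigma)\big)\ge-\epsilon$.

Together with Lemma 3, these give
$$\mathcal A\Lambda\ge\gamma_c-\delta\Delta+\kappa\xi^2+\frac{\beta\nu}M-C(\epsilon+u)(\xi+\phi)-\frac CM.\tag{10}$$

*Step 2: the uncorrected potential.* Taylor's formula also gives
$$\mathcal A\log M\ge\frac1M\Big[\sum_j(\epsilon-f_j)D_{cj}-\epsilon L_c+\nu\Big]-\frac{C\phi}M .$$
By (9), (3), (4) and $f_j\le\log(1+g_j)$,
$$\mathcal A\log M\ge\gamma_c+\frac{\beta\nu}M-C\phi(\xi+u+\epsilon).\tag{11}$$

*Step 3: interpolation.* Bound (10) is useful when $\xi^2$ is large compared with $1/M$, and (11) is useful otherwise. To combine them, let
$$\Psi=\log M-\Lambda=\sum_\sigma\pi_\sigma\psi(x_\sigma).$$
Then $\xi^2/C\le\Psi\le C\xi^2$. An event changes $x$ by $O(1/M)$, and therefore changes $\Psi$ by $O(\xi/M+M^{-2})$.

For a constant $R\ge1$ to be chosen, define
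$$\omega=\sqrt{\Psi^2+(R/M)^2},\qquad\alpha=\Psi/\omega\in[0,1],\qquad\Theta_c=\log M-\omega .$$
Until $R$ is chosen, $C$ does not depend on it.

Apply the Euclidean inequality $|v+d|\le|v|+v\cdot d/|v|+|d|^2/(2|v|)$ to $v=(\Psi,R/M)$. When $M$ changes, $R/M$ changes by $O(R/M^2)$. Using the event rates above, $\omega\ge R/M$ and (4), we obtain
$$\mathcal A\omega\le\alpha\,\mathcal A\Psi+\frac C\omega\Big(\frac{\xi^2}M+\frac1{M^3}\Big)+\frac{CR\phi}M\le\alpha\,\mathcal A\Psi+\frac{C\alpha}M+CR\epsilon\phi .$$
Thus $\mathcal A\Theta_c\ge\alpha\mathcal A\Lambda+(1-\alpha)\mathcal A\log M-C\alpha/M-CR\epsilon\phi$. Insert (10) and (11), and absorb $C(\epsilon+u)\xi$ into $\kappa\xi^2/2$ at a cost of $O(\epsilon^2+u^2)$:
$$\mathcal A\Theta_c\ge\gamma_c-\delta\Delta+\frac{\beta\nu}M+\alpha\Big(\frac{\kappa\xi^2}2-\frac CM\Big)-C(1-\alpha)\phi\xi-CR\phi(\epsilon+u)-C(\epsilon^2+u^2).\tag{12}$$

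The term multiplied by $\alpha$ is negative only if $\xi^2\le C/M$. In that case $\alpha\le M\Psi/R\le C/R$. The product is therefore always at least $-C/(RM)$. Since $\nu\ge1/C$, we can fix $R$ so that this is at least $-\beta\nu/(2M)$.

Next, $(1-\alpha)\Psi\le\omega-\Psi\le R/M$, so $(1-\alpha)\xi\le C/\sqrt M$. By the AM–GM inequality and (4),
$$C(1-\alpha)\phi\xi\le\frac{\beta\nu}{2M}+\frac{C\phi^2}\nu\le\frac{\beta\nu}{2M}+C\epsilon\phi .$$
So (12) reduces to
$$\mathcal A\Theta_c\ge\gamma_c-\delta\Delta-C\phi(\epsilon+u)-C(\epsilon^2+u^2).$$
By (1),
$$C\phi(\epsilon+u)\le\delta\phi^2/4+O(\epsilon^2+u^2)\le\delta\Delta+O(\epsilon^2+u^2).$$
This proves the drift bound. The bounds on $\Theta_c$ hold because $0\le\omega\le C$. ∎

### 3.4 Proof of Theorems 1 and 2

Let $B$ be the number of live bins created by time $T$. Then $\mathbf E[B]\le3\epsilon\lambda T$. Throughout $[0,T]$, each $\Theta_c$ lies between $\log h-C$ and $\log(h+B)$.

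Sum by parts over the intervals on which $n^*$ is constant, using $\sum_cn_c^*\le1$. With Jensen's inequality, this gives
$$\Big\langle\sum_cn_c^*\,\mathcal A\Theta_c\Big\rangle\le\frac{1+P}T\,\mathbf E\Big[C+\log\Big(1+\frac Bh\Big)\Big]\le C\tau,\qquad\tau\doteq\frac{(1+P)\log(2+T)}T .$$

Multiply the inequality of Lemma 4 by $\lambda n_c^*$, sum over $c$, and average. Since $\lambda\sum_cn_c^*a_{cj}=\lambda_j$, Lemma 2 yields
$$\Big\langle\sum_j\lambda_j\big(\epsilon-\log(1+g_j)\big)\Big\rangle\le\epsilon\lambda\langle b\rangle+2\delta\lambda\langle\Delta\rangle+C\lambda\big(\epsilon^2+\epsilon\langle G\rangle+\tau\big).$$
Lemma 1 has $g_j$ in place of $\log(1+g_j)$, which lowers the left side by at least $p_{\min}\lambda\langle\Delta\rangle=4\delta\lambda\langle\Delta\rangle$. Combining the two inequalities gives
$$\epsilon\langle L+Z\rangle\le\epsilon\lambda\langle b\rangle+\lambda\big\langle C\epsilon G-2\delta\Delta\big\rangle+C\lambda(\epsilon^2+\tau).$$
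By (1), $\Delta\ge\sum_j\min(g_j,g_j^2)/4$. For small $\epsilon$, it follows that $C\epsilon G-2\delta\Delta$ is at most a constant times $\epsilon^2$ in every state. Therefore
$$\langle L+Z\rangle\le\lambda\langle b\rangle+C\epsilon\lambda+C\lambda\tau/\epsilon.\tag{13}$$

Every nonempty bin is live, an overflow bin, or retired. An overflow bin stays nonempty for expected time $1/\mu_j\le1$, so these bins contribute at most $\langle Z\rangle$ to $\langle N\rangle$.

At most $B$ bins retire by time $T$. Each holds at most $m$ items, which run at speed at least $s_{\min}$ and have bounded expected remaining work from any phase. A retired bin thus empties in expected time at most $C$, and these bins contribute at most $C\epsilon\lambda$.

Hence $\langle N\rangle\le\langle L+Z\rangle+C\epsilon\lambda$, and (13) completes the proof. ∎

### 3.5 Proofs of the lower bounds

*Proof of Proposition 1.* Every item runs at speed at least $s_{\min}$, and work has a finite second moment. So the expected unfinished work at time $T$ is at most $C\lambda$. Conservation of type $j$ work then gives
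$$\sum_ca_{cj}\langle N_c\rangle=\lambda_j+O(\lambda/T).$$
Multiplying by $\eta_j$ and summing,
$$\langle N\rangle=\lambda b+\sum_c\Big(1-\sum_ja_{cj}\eta_j\Big)\langle N_c\rangle+O(\lambda/T).\tag{14}$$
Every coefficient in the sum is nonnegative. ∎

*Proof of Theorem 3.* Let $W$ count the nonempty bins whose configuration is not tight. By (14), it suffices to show that $\liminf_T\langle W\rangle\ge\sqrt\lambda/C$.

The process $N$ decreases only when a singleton empties, which happens at rate at most $CW$. Also, the number of items present at any time is stochastically dominated by a Poisson variable of mean $C\lambda$. So the expected total variation of $N$ on $[0,T]$ is at most $C\lambda+CT\langle W\rangle$, and
$$\int_0^{T-1}\mathbf E|N(t+1)-N(t)|\,dt\le C\lambda+CT\langle W\rangle.\tag{15}$$

Let $Y=\sum_cN_c\,c$ be the vector of item counts. By linear independence, the counts of tight configurations are fixed linear functions of $Y$, up to $O(W)$. Hence there are a vector $\ell\ne0$ and a matrix $\Gamma$ such that $N=\ell^\top Y+O(W)$ and the vector of departure rates is $\Gamma Y+O(W)$. Thus
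$$dY=\big(\lambda p-\Gamma Y+O(W)\big)\,dt+d\widetilde Y,$$
where $\widetilde Y$ is the martingale of compensated arrivals and departures. Variation of constants gives
$$N(t+1)-N(t)=\Xi+X+O\Big(W(t+1)+\int_t^{t+1}W\Big),\qquad X=\int_t^{t+1}\ell^\top e^{-\Gamma(t+1-r)}\,d\widetilde Y(r).$$
Here $\Xi$ is determined by the history at time $t$, and $X$ has conditional mean zero. By Jensen's inequality, $\mathbf E|\Xi+X|\ge\mathbf E|\Xi|$. The triangle inequality then gives $\mathbf E|\Xi+X|\ge\mathbf E|X|/2$.

The arrivals alone contribute
$$\sum_j\lambda_j\int_0^1(\ell^\top e^{-\Gamma r}e_j)^2\,dr\ge\lambda/C$$
to $\mathbf E[X^2]$. The number of arrivals and departures in $[t,t+1]$ has second moment at most $C\lambda^2$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbf E[X^4]\le C\lambda^2$. By Hölder's inequality,
$$\mathbf E|X|\ge\frac{\mathbf E[X^2]^{3/2}}{\mathbf E[X^4]^{1/2}}\ge\frac{\sqrt\lambda}C .$$
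Integrating over $t$ and using (15), we obtain $(T-1)\sqrt\lambda\le C\lambda+CT\langle W\rangle$. Divide by $T$ and let $T\to\infty$. ∎
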